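# Limits of Input Symbol Selection from Small Subchannels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger, Bitar, Wachter-Zeh, Gündüz and Weinberger select $k$ input symbols of a discrete memoryless channel (DMC) using only the Jensen–Shannon divergences between pairs of rows. We determine how far this approach can be improved. Consider all selection rules, possibly randomized and computationally unbounded, that know every subchannel with at most $t$ inputs up to equivalence. For $2\le t\le\sqrt k$ and $L=\log(k/t^2)$, the smallest achievable expected loss against the best $k$ symbols, in the worst case over finite DMCs, is within $4$ nats of $L-\log(1+L)$. The largest guaranteed fraction of the optimum in this range is $(2\log t+O(\log\log 4t))/\log k$. For $\sqrt k\le t<k$, the loss decays exponentially in $t^2/k$, and no faster. In particular, every pairwise rule obtains at most $\log\log k+5$ nats in expectation on some channel whose best $k$ symbols give at least $\log k-1$ nats. A concave quadratic program in the Jensen–Shannon divergences, followed by sampling, is optimal among pairwise rules up to constants.

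## I. Introduction

We consider the problem of choosing $k$ input symbols of a DMC so that the capacity of the restricted channel is as large as possible. Egger et al. [1] proposed a clustering algorithm for this task. It computes no capacity, and reads the channel only through the Jensen–Shannon divergences between pairs of rows. It performs well in their experiments, but comes without a guarantee. One may hope to obtain a guarantee from a better divergence, a better choice of cluster representatives, or comparisons of a few rows at a time. We ask how much all such changes can achieve.

Pairwise criteria also appear elsewhere. The cut-off rate method of Mezghani et al. [2] selects symbols from their Bhattacharyya coefficients. Kolchinsky and Tracey [3] bound the entropy of a mixture by pairwise divergences. Jozsa and Schlienz [4] showed that the entropy of a quantum ensemble can increase while every pair of its states becomes harder to distinguish. These works do not determine the best performance of a class of selection rules.

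The closest results in technique concern approximate inclusion–exclusion. Linial and Nisan [5] showed that, for $t\le\sqrt k$, the intersections of at most $t$ out of $k$ sets determine the size of their union within a factor $\Theta(k/t^2)$. Larger $t$ was studied in [6], and the corresponding optimal polynomials follow from [7]. The scale $\sqrt k$ in our results has the same origin. We also borrow polynomial approximation and moment matching from entropy estimation [8], [9], and channels defined by set systems from [10].

In this work, we find the optimal trade-off between the number $t$ of rows compared at a time and the loss in Shannon capacity, up to constants. To our knowledge, it was not known for any $2\le t<k$. Two obstacles separate the problem from [5]. First, the rows and the input distribution are arbitrary, and mutual information is not the size of a union. Second, a rule may select well without being able to estimate capacities, for instance by spreading its symbols over several candidate sets.

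Informally, we overcome the first obstacle by writing mutual information as the logarithmic moment of one random variable in $(0,1)$. The first $t-1$ ordinary moments of this variable can be read from subchannels with $t$ inputs. For the second, we hide one good block of symbols among many blocks that have small capacity even when they are all used together.

## II. Problem Formulation

*Notation.* Logarithms are natural, $\log^+=\max\{\log,0\}$, and $[n]=\{1,\dots,n\}$. A DMC is a family $W=\{W_x\}_{x\in\mathcal X}$ of distributions on $\mathcal Y$. Both alphabets are finite and otherwise unrestricted. We write $I(P;W)$ for mutual information, $D$ for KL-divergence, and $\mathrm{JSD}$ for Jensen–Shannon divergence. All constants, including those in $O(\cdot)$, are universal.

For $\mathcal R\subseteq\mathcal X$, let $W_{\mathcal R}=\{W_x\}_{x\in\mathcal R}$. For every distribution $Q$ on $\mathcal Y$, its capacity satisfies the standard bound
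$$C(W_{\mathcal R})\le\max_{x\in\mathcal R}D(W_x\|Q).\tag{1}$$
The benchmark for selection is
$$C_k(W):=\max_{|\mathcal R|\le k}C(W_{\mathcal R})=\max_{|\operatorname{supp}P|\le k}I(P;W).$$

**Definition 1 (Local Rules).** Two channels $W,W'$ with the same input alphabet are *$t$-equivalent* if, whenever $|\mathcal T|\le t$, each of $W_{\mathcal T}$ and $W'_{\mathcal T}$ can be obtained from the other by randomized processing of the output. A *selection rule* maps every channel to a possibly random nonempty set $\mathcal R$ of at most $k$ inputs. It is *$t$-local* if $\mathcal R$ has the same law on $t$-equivalent channels.

A $t$-local rule may use any function of $t$ rows that obeys data processing. Examples are $f$-divergences, mutual informations, capacities, and the $\chi^2$-distance from one row to the convex hull of $t-1$ others. Algorithm 1 of [1] is $2$-local, with ties broken by labels or at random. So is the cut-off rate method of [2].

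Our question is the following: *How much capacity must a $t$-local rule give up?* We measure this by
$$\Lambda(k,t):=\inf_{\text{rules}}\ \sup_W\ \big[C_k(W)-\mathbb E\,C(W_{\mathcal R})\big],\qquad
\rho(k,t):=\sup_{\text{rules}}\ \inf_{W:\,C_k(W)>0}\frac{\mathbb E\,C(W_{\mathcal R})}{C_k(W)},$$
where the rules are $t$-local. The loss $\Lambda$ is nonincreasing in $t$, and $\Lambda(k,k)=0$.

## III. Theoretical Limits of Local Selection

We first treat $t\le\sqrt k$ and then larger $t$. Complete proofs are in the Appendix.

### A. Subchannels with at Most $\sqrt k$ Inputs

Throughout this subsection, $2\le t\le\sqrt k$ and $L:=\log(k/t^2)$. Our impossibility results in this range come from one construction.

**Proposition 1.** Let $0<\delta\le1/7$ and let $M$ be a positive integer. For every $t$-local rule, there is a channel with $Mk$ inputs such that
$$C_k(W)\ge\log k-7\delta(1+L),\qquad \mathbb E\,C(W_{\mathcal R})\le\log\frac{2t^2}{\delta}+\frac{k\log k}{M}.$$

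The matching rules rely on a representation of mutual information. Let $\kappa(v):=-\log(1-v)$, and let $\gamma=\int_0^1(1/v-1/\kappa(v))\,dv$, which is Euler's constant.

**Lemma 1.** For every channel $W$ and input distribution $P$, there are a nondecreasing function $\Delta:(0,1)\to[0,1]$ and a random variable $\Theta\in(0,1)$, with $\Pr(\Theta>v)=(1-\Delta(v))\,v/\kappa(v)$, such that:

(a) $\displaystyle I(P;W)=\int_0^1\frac{\Delta(v)}{\kappa(v)}\,dv=\mathbb E\log\frac1\Theta-\gamma$.

(b) $\Pr(\Theta\le v)\le|\operatorname{supp}P|\cdot v$.

(c) For every integer $j\ge1$,
$$\mathbb E\,\Theta^j=\frac{j}{j+1}\sum_y\int_0^\infty\Big(\sum_xP(x)\big(1-e^{-\lambda W_x(y)}\big)\Big)^{j+1}\frac{d\lambda}{\lambda^2}.\tag{2}$$
This is a polynomial in $P$, and it is the same for $(j+1)$-equivalent channels. For $j=1$ it equals $\log2-J(P)$, where
$$J(P):=\sum_{x,x'}P(x)P(x')\,\mathrm{JSD}(W_x\|W_{x'}).$$

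**Theorem 1.** For $2\le t\le\sqrt k$,
$$\big|\Lambda(k,t)-\big(L-\log(1+L)\big)\big|\le4.$$

*Sketch of the Proof.* The lower bound is Proposition 1 with $\delta=1/(7(1+L))$. For the upper bound, we replace $\log(1/\theta)$ in Lemma 1(a) by a polynomial of degree at most $t-1$. By part (c), a $t$-local rule can maximize the resulting objective. By part (b), the approximation error on $\theta<1/k$ costs only one additional nat. ∎

An additive guarantee says little about a very noisy channel. The next result is informative at every noise level.

**Theorem 2.** For $2\le t\le\sqrt k$,
$$\rho(k,t)=\frac{2\log t+O(\log\log4t)}{\log k},$$
and $\rho(k,t)\ge c/\log k$ for a constant $c>0$.

Thus, for fixed $0<\beta\le1/2$ and $k\to\infty$, comparing $k^\beta$ rows at a time guarantees a fraction $2\beta+o(1)$ of the optimum, and no more.

### B. Larger Subchannels

**Theorem 3.** There is a constant $c'$ such that, for $\sqrt k\le t<k$,
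$$e^{-c't^2/k}\le\Lambda(k,t)\le6\cdot4^{-\lfloor t^2/(25k)\rfloor}.$$

By Theorems 1 and 3, as $k\to\infty$ with $t\ge2$, a bounded loss is achievable if and only if $t=\Omega(\sqrt k)$. A vanishing loss is achievable if and only if $t/\sqrt k\to\infty$.

## IV. Input Symbol Selection by Quadratic Programming

For general $t$, our rules search over all supports of size at most $k$, and we do not claim that they are efficient. For $t=2$ the search can be avoided, because (2) shows that $J$ is concave on the simplex. Relaxations of this kind are known in diversity maximization [11].

**Algorithm 1.**

1. Compute $\mathrm{JSD}(W_x\|W_{x'})$ for all pairs of inputs.
2. Find a maximizer $P^\circ$ of $J$ over all distributions on $\mathcal X$.
3. Draw $k$ independent samples from $P^\circ$, and output the set of symbols drawn.

**Proposition 2.** Let $k\ge4$ and $L=\log(k/4)$. There is a constant $c>0$ such that, on every channel, this algorithm satisfies
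$$\mathbb E\,C(W_{\mathcal R})\ge\max\Big\{C_k(W)-L+\log(1+L)-4,\ \ \frac{c\,C_k(W)}{\log k}\Big\}.$$
Conversely, for every $2$-local rule there is a channel with $O(k^2\log k)$ inputs on which $C_k(W)\ge\log k-1$ and $\mathbb E\,C(W_{\mathcal R})\le\log\log k+5$.

Hence, in the worst case and up to constants, the Jensen–Shannon matrix used in [1] is as useful as all pairwise divergences together. The limitation comes from looking only at pairs.

## V. Conclusion

We determined, up to constants, the worst-case cost of selecting $k$ input symbols from subchannels with $t$ inputs. No change of divergence, linkage or representatives can give the clustering method of [1] a bounded loss or a constant approximation ratio. A bounded loss requires comparing on the order of $\sqrt k$ rows at once, and this suffices. The constants are not optimized. The lower bound of Theorem 1 becomes positive only when $k/t^2$ is a few hundred, so it is consistent with the small experiments in [1]. Efficient optimal rules for growing $t$ remain open.

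## Appendix

### A. Auxiliary Lemmas

For $z\ge0$,
$$z\log z=\int_0^\infty\big(e^{-\lambda z}-1+z(1-e^{-\lambda})\big)\frac{d\lambda}{\lambda^2},\tag{3}$$
since both sides vanish at $0$ and $1$ and have second derivative $1/z$. See [12] for related uses of such identities.

**Lemma 2.** For $2\le m\le t$, symbols $x_1,\dots,x_m$ (not necessarily distinct) and weights $w_i>0$, the quantity
$$\sum_y\int_0^\infty\prod_{i=1}^m\big(1-e^{-\lambda w_iW_{x_i}(y)}\big)\frac{d\lambda}{\lambda^2}$$
is the same for $t$-equivalent channels. For $m=2$ and $w_1=w_2=1$, it equals $2\log2-2\,\mathrm{JSD}(W_{x_1}\|W_{x_2})$.

*Proof.* For $\mathcal J\subseteq[m]$, put $w_{\mathcal J}=\sum_{i\in\mathcal J}w_i$ and $z_{\mathcal J}(y)=\sum_{i\in\mathcal J}w_iW_{x_i}(y)$. As $m\ge2$, the alternating sum over $\mathcal J$ of a constant or additive set function vanishes. Expanding the product and using (3), each integral therefore equals $\sum_{\mathcal J}(-1)^{|\mathcal J|}z_{\mathcal J}\log z_{\mathcal J}$.

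For $\mathcal J\ne\emptyset$, let $P_{\mathcal J}$ be the mixture of the point masses at $x_i$, $i\in\mathcal J$, with weights $w_i/w_{\mathcal J}$. Then
$$\sum_yz_{\mathcal J}\log z_{\mathcal J}=w_{\mathcal J}\big(\log w_{\mathcal J}-I(P_{\mathcal J};W)\big)-\sum_{i\in\mathcal J}w_iH(W_{x_i}).$$
The last term is additive and cancels. By data processing, each $I(P_{\mathcal J};W)$ is invariant under $t$-equivalence. The value for $m=2$ follows by substitution. ∎

The Fejér polynomial $F_t(\theta):=\prod_{j=1}^{t-1}\big(1-\theta/\sin^2(j\pi/t)\big)$ has degree $t-1$ and satisfies
$$F_t(\sin^2\phi)=\Big(\frac{\sin t\phi}{t\sin\phi}\Big)^2.$$

**Lemma 3.** For $t\ge2$, $\theta\in(0,1]$ and $s=t^2\theta$,
$$0\le F_t(\theta)\le\min\{1,1/s\},\qquad\frac{s}{s+4}\le1-F_t(\theta)\le\frac s3.$$

*Proof.* The trigonometric form gives the first claim, which implies the second when $s\ge4$. For $s\le4$, all factors of $F_t$ lie in $[0,1]$, because $\sin(\pi/t)\ge2/t$. Also, $\sum_{j=1}^{t-1}\sin^{-2}(j\pi/t)=(t^2-1)/3$ lies in $[t^2/4,t^2/3]$. Hence $1-s/3\le F_t(\theta)\le e^{-s/4}\le4/(s+4)$. ∎

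Let $\mu$ be a finite measure on the subsets $\mathcal A\subseteq\mathcal X$ with $\mu\{\mathcal A\ni x\}=1$ for every $x$. Its *set channel* outputs a subset of $\mathcal X$, with $W_x(\mathcal A)=\mu(\mathcal A)\mathbf 1\{x\in\mathcal A\}$.

**Lemma 4.** Set channels have the following properties.

(a) If $\mu\{\mathcal A\supseteq\mathcal T\}=\mu'\{\mathcal A\supseteq\mathcal T\}$ whenever $1\le|\mathcal T|\le t$, the two set channels are $t$-equivalent.

(b) $C(W_{\mathcal R})\le\log\mu\{\mathcal A\cap\mathcal R\ne\emptyset\}$.

(c) The uniform input on $\mathcal S$ gives mutual information $\log|\mathcal S|-\mathbb E\log|\mathcal A\cap\mathcal S|$, where $\mathcal A$ is the channel output.

*Proof.* (a) For an input $x\in\mathcal T$, the conditional law of $\mathcal A$ given $\mathcal A\cap\mathcal T$ does not depend on $x$. So $W_{\mathcal T}$ is equivalent to the channel that outputs $\mathcal U\subseteq\mathcal T$ with probability $\mu\{\mathcal A\cap\mathcal T=\mathcal U\}\mathbf 1\{x\in\mathcal U\}$. For $\mathcal U\ne\emptyset$, inclusion–exclusion determines this mass from the given ones.

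(b) Apply (1) with $Q$ proportional to $\mu$ on the sets that meet $\mathcal R$.

(c) The posterior of the input is uniform on $\mathcal A\cap\mathcal S$. ∎

### B. Proof of Proposition 1

*Matching moments.* Put $d=t-1$ and $a=\delta/t^2$. For $0\le j\le d$, let
$$\theta_j=a+(1-a)\sin^2\frac{j\pi}{2d},\qquad b_j=\frac{w_j/\theta_j}{\sum_iw_i/\theta_i},$$
where $w_0=w_d=1/2$ and all other $w_j$ equal $1$.

Discrete orthogonality of cosines gives $\sum_j(-1)^jw_j\cos(mj\pi/d)=0$ for $0\le m<d$. Since $\theta_j$ is affine in $\cos(j\pi/d)$, we get $\sum_j(-1)^jw_jp(\theta_j)=0$ for every polynomial $p$ of degree less than $d$. Therefore
$$\sum_jb_j\theta_j^m=2\sum_{j\text{ odd}}b_j\theta_j^m\qquad(1\le m\le t-1).\tag{4}$$
The denominator of $b_j$ is at least $1/(2a)$, so $b_j\le2a/\theta_j$. Also $\theta_j\ge\sin^2(j\pi/(2d))\ge j^2/t^2$. In particular, $2\sum_{j\text{ odd}}b_j\le4\delta\cdot\pi^2/8<1$.

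*The channels.* Divide the inputs into $M$ blocks of size $k$. Call one block $\mathcal S$ special and the others ordinary. Let $\mu_j$ be the law of the following random set:

- Each ordinary block is active with probability $1/2$, independently.
- The special block is active exactly when $j$ is odd.
- Each symbol of an active block is included with probability $\theta_j$, independently.

Define $\mu$ as $\sum_j(2b_j/\theta_j)\mu_j$, plus an additional mass $1-2\sum_{j\text{ odd}}b_j$ on each singleton in $\mathcal S$. Then $\mu\{\mathcal A\ni x\}=1$ for every $x$. Let $W$ be the set channel of $\mu$.

Suppose that $\mathcal T$ has size $m$, with $2\le m\le t$, and meets $r$ blocks. Then
$$\mu\{\mathcal A\supseteq\mathcal T\}=\begin{cases}2^{1-r}\sum_jb_j\theta_j^{m-1},&\mathcal T\cap\mathcal S=\emptyset,\\[2pt]2^{2-r}\sum_{j\text{ odd}}b_j\theta_j^{m-1},&\mathcal T\cap\mathcal S\ne\emptyset.\end{cases}$$
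The two values agree by (4). By Lemma 4(a), the $M$ choices of the special block give $t$-equivalent channels.

*The special block.* Given an input in $\mathcal S$, the size $|\mathcal A\cap\mathcal S|$ is distributed as $1+\mathrm{Bin}(k-1,\theta_j)$ with probability $2b_j$, for each odd $j$. With the remaining probability it equals $1$. We use Lemma 4(c), Jensen's inequality, and the fact that $\log(1+k\theta)/\theta$ decreases in $\theta$:
$$\log k-C(W_{\mathcal S})\le\sum_{j\text{ odd}}\frac{4a}{\theta_j}\log(1+k\theta_j)\le4\delta\sum_{j\text{ odd}}\frac{L+\log(1+j^2)}{j^2}\le7\delta(1+L).$$
The last step holds because $\pi^2/8<7/4$ and
$$\sum_{j\text{ odd}}\frac{\log(1+j^2)}{j^2}\le\log2+\frac{\log10}{9}+\frac12\int_3^\infty\frac{\log(1+z^2)}{z^2}\,dz<1.66.$$

*The selected set.* If $\mathcal R$ misses $\mathcal S$, Lemma 4(b) gives
$$C(W_{\mathcal R})\le\log\sum_j\frac{2b_j}{\theta_j}\le\log\frac2a.$$
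The law of $\mathcal R$ does not depend on the choice of the special block, and $\mathcal R$ meets at most $k$ blocks. For some choice, $\mathcal R$ therefore meets $\mathcal S$ with probability at most $k/M$. Since $C(W_{\mathcal R})\le\log k$ always holds, the proposition follows. ∎

### C. Proof of Lemma 1

Let $X\sim P$ and let $Q$ be the output distribution. Discard outputs with $Q(y)=0$. Put $Z_y=W_X(y)/Q(y)$, so that $\mathbb EZ_y=1$ and $I(P;W)=\sum_yQ(y)\,\mathbb E[Z_y\log Z_y]$. Define
$$K_y(\lambda)=-\log\mathbb Ee^{-\lambda Z_y},\qquad u_y(\lambda)=1-\mathbb Ee^{-\lambda Z_y}.$$
The function $K_y$ is concave and strictly increasing, with $K_y(0)=0$ and $K_y'(0)=1$.

For $v\in(0,1)$, let $\lambda_y(v)$ solve $u_y(\lambda)=v$, or equivalently $K_y(\lambda)=\kappa(v)$. Set $\lambda_y(v)=\infty$ if there is no solution, which happens exactly when $v\ge\Pr(Z_y>0)$. By concavity, $\kappa(v)/\lambda_y(v)$ is nonincreasing in $v$. It is also continuous, and tends to $1$ as $v\to0$. Hence
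$$\Delta(v):=1-\sum_yQ(y)\frac{\kappa(v)}{\lambda_y(v)}$$
is nondecreasing with values in $[0,1]$. Since $v/\kappa(v)$ decreases from $1$ to $0$, the formula
$$\Pr(\Theta>v)=(1-\Delta(v))\frac{v}{\kappa(v)}=\sum_yQ(y)\frac{v}{\lambda_y(v)}$$
defines a random variable in $(0,1)$.

(a) By (3),
$$\mathbb E[Z_y\log Z_y]=\int_0^\infty\big(1-e^{-\lambda}-u_y(\lambda)\big)\frac{d\lambda}{\lambda^2}.$$
The bracket is the length of the interval $\{v:\kappa(v)<\lambda\le\lambda_y(v)\}$. By Tonelli's theorem, the integral equals $\int_0^1(1/\kappa(v)-1/\lambda_y(v))\,dv$. Averaging over $y$ gives the first identity. The second follows from $\mathbb E\log(1/\Theta)=\int_0^1\Pr(\Theta\le v)\,dv/v$.

(b) If $\lambda=\lambda_y(v)$ is finite, the inequality $1-e^{-z}\ge ze^{-z}$ gives
$$1-\frac v\lambda=\mathbb E\Big[Z_y-\frac{1-e^{-\lambda Z_y}}{\lambda}\Big]\le\mathbb E\big[Z_y(1-e^{-\lambda Z_y})\big]\le v\max Z_y.$$
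If $\lambda_y(v)=\infty$, the same bound holds because $1=\mathbb EZ_y\le\Pr(Z_y>0)\max Z_y$. Now average over $y$, using
$$\sum_yQ(y)\max Z_y=\sum_y\max_{x\in\operatorname{supp}P}W_x(y)\le|\operatorname{supp}P|.$$

(c) Tonelli's theorem gives
$$\mathbb E\Theta^j=j\sum_yQ(y)\int_0^1\frac{v^j}{\lambda_y(v)}\,dv,\qquad\int_0^\infty u_y(\lambda)^{j+1}\frac{d\lambda}{\lambda^2}=(j+1)\int_0^1\frac{v^j}{\lambda_y(v)}\,dv.$$
Replacing $\lambda$ by $Q(y)\lambda$ yields (2). The remaining claims follow by expanding the power and applying Lemma 2. ∎

### D. Proof of Theorem 1

*Lower bound.* Apply Proposition 1 with $\delta=1/(7(1+L))$ and $M=\lceil3k\log k\rceil$. We obtain
$$C_k(W)\ge\log k-1,\qquad\mathbb E\,C(W_{\mathcal R})\le\log\big(14t^2(1+L)\big)+\tfrac13.\tag{5}$$
The claim follows from $4/3+\log14<4$.

*Upper bound.* Put $B=1+L$, and define the polynomial
$$q(\theta)=\int_\theta^1\frac{1-F_t(v)}{v}\,dv-B\big(1-F_t(\theta)\big),$$
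which has degree at most $t-1$. Its error is
$$r(\theta):=\log\frac1\theta-q(\theta)=\int_\theta^1\frac{F_t(v)}{v}\,dv+B\big(1-F_t(\theta)\big).$$

Let $\sigma=\min\{1,t^2\theta\}$. By Lemma 3, the last integral is at most $\log(1/\sigma)+1$. It is also at least $\log(1/\sigma)$. This is clear for $\sigma=1$. For $\sigma<1$, since $t^2\ge4$, the integral is at least $\int_\sigma^3(1/s-1/3)\,ds\ge\log(1/\sigma)$.

Lemma 3 also gives $\sigma/5\le1-F_t(\theta)\le\sigma$. Using $z\ge1+\log z$, we obtain
$$1+\log\frac B5\le\log\frac1\sigma+\frac{B\sigma}5\le r(\theta)\le1+\log\frac1\sigma+B\sigma.$$
The convex function $\log(1/\sigma)+B\sigma$ is at most $1+L$ at both ends of $[e^{-L},1]$, and hence on this interval. For $\sigma<e^{-L}$, it exceeds its value at $e^{-L}$ by at most $\log(e^{-L}/\sigma)=\log(1/(k\theta))$. Consequently,
$$r(\theta)\le L+2+\log^+\frac1{k\theta}.$$

Let $|\operatorname{supp}P|\le k$. By Lemma 1(b),
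$$\mathbb E\log^+\frac1{k\Theta}=\int_0^{1/k}\Pr(\Theta\le v)\frac{dv}{v}\le1.$$
With $\Phi(P):=\mathbb Eq(\Theta)-\gamma$, Lemma 1(a) now yields
$$1+\log\frac{1+L}{5}\le I(P;W)-\Phi(P)\le L+3.\tag{6}$$

Maximize $\Phi$ over the distributions with at most $k$ atoms, breaking ties as a function of $\Phi$, and output the support. This rule is $t$-local by Lemma 1(c). By (6), its loss is at most $L-\log(1+L)+2+\log5$, and $2+\log5<3.61$. ∎

### E. Proof of Theorem 2

*Upper bound on $\rho$.* Apply Proposition 1 with $\delta=1/(28\log t)$ and let $M\to\infty$. Since $1+L\le\log k$,
$$\rho(k,t)\log k\le\frac{2\log t+\log(56\log t)}{1-1/(4\log t)}=2\log t+O(\log\log4t).$$

*Lower bound on $\rho$.* Define
$$\Psi(P):=\int_0^1\frac{\Delta(v)}{\kappa(v)}\big(1-F_t(v)\big)\,dv=\int_0^1\Big(\frac{v}{\kappa(v)}-\Pr(\Theta>v)\Big)\frac{1-F_t(v)}{v}\,dv.$$
The first expression shows that $\Psi(P)\le I(P;W)$. The second shows that $\Psi$ is an affine function of $\mathbb E\Theta,\dots,\mathbb E\Theta^{t-1}$. Maximizing $\Psi$ over distributions with at most $k$ atoms is therefore a $t$-local rule. It suffices to find one such distribution with large $\Psi$.

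Let $\eta=1/\log k<3/4$. Take a distribution attaining $C_k(W)$, and mix it with the uniform distribution on its support, giving the latter weight $\eta$. Call the result $P$. By concavity, $I:=I(P;W)\ge(1-\eta)C_k(W)$.

In the notation of Appendix C, $Z_y\le k/\eta$. On $[0,k/\eta]$ we have $z\log z-z+1\ge\eta(z-1)^2/(2k)$. With $V_y:=\operatorname{Var}Z_y$, it follows that
$$\sum_yQ(y)V_y\le2kI/\eta.\tag{7}$$

We claim that $1-\kappa/\lambda_y(v)\le4\kappa V_y$ for $v\le1/3$, where $\kappa=\kappa(v)<1/2$. This is immediate if $4\kappa V_y\ge1$, so assume otherwise. Since $e^z\le1+z+z^2$ for $z\le1$, we have $K_y(\lambda)\ge\lambda-\lambda^2V_y$ for $\lambda\le1$. Thus $K_y(2\kappa)>\kappa$, which gives $\lambda_y(v)\le2\kappa$. Hence
$$1-\frac{\kappa}{\lambda_y(v)}\le\lambda_y(v)V_y\le2\kappa V_y,$$
and the claim holds.

Put $v_0=\eta^2/(8k)$. The claim and (7) give $\int_0^{v_0}(\Delta/\kappa)\,dv\le\eta I$, so
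$$\int_{v_0}^1\frac{\Delta(v)}{\kappa(v)}\,dv\ge(1-\eta)^2C_k(W).$$
By Lemma 3, $1-F_t(v)\ge w(v):=t^2v/(t^2v+4)$. Both $w$ and $\Delta$ are nondecreasing. Chebyshev's integral inequality for the measure $dv/\kappa(v)$ on $[v_0,1)$ therefore gives
$$\Psi(P)\ge(1-\eta)^2C_k(W)\,\frac{\int_{v_0}^1w(v)\,dv/\kappa(v)}{\int_{v_0}^1dv/\kappa(v)}.$$

We have $(1-v)/v\le1/\kappa(v)\le1/v$. So the denominator is at most $\log(1/v_0)$, and the numerator is at least
$$\int_{v_0}^1\frac{t^2(1-v)}{t^2v+4}\,dv\ge\max\Big\{\log\frac{t^2+4}{t^2v_0+4}-1,\ \frac{(1-v_0)^2}{4}\Big\}\ge\max\Big\{2\log t-3,\ \frac15\Big\}.$$
We conclude that
$$\Psi(P)\ge\frac{(1-\eta)^2\max\{2\log t-3,\ 1/5\}}{\log k+2\log\log k+\log8}\;C_k(W).\tag{8}$$

This proves $\rho\ge c/\log k$. It also proves
$$\rho\log k\ge2\log t-3-O\Big(\log t\cdot\frac{\log\log4k}{\log k}\Big).$$
The last term is $O(\log\log4t)$, since $(\log\log4z)/\log z$ decreases for $z>1$. ∎

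### F. Proof of Theorem 3

**Upper bound.** Let $m=\lfloor t^2/(25k)\rfloor$. If $m=0$ and $k\ge4$, Theorem 1 gives $\Lambda(k,t)\le\Lambda(k,\lfloor\sqrt k\rfloor)\le4+\log4<6$. If $k<4$, then $\Lambda\le\log3$. We may thus assume $m\ge1$.

We use a polynomial version of the construction in [7, Thm. 3]. Let $T_n$ be the Chebyshev polynomial of degree $n$. Put $n_0=\lceil2\sqrt{k/m}\rceil$ and $n_i=\lceil(\pi/4)\sqrt{k/i}\rceil$ for $i\in[m]$, and set
$$p(z)=F_{n_0}(z/k)^m\prod_{i=1}^mT_{n_i}\Big(1-\frac{2z}{i}\sin^2\frac{\pi}{4n_i}\Big).$$
Its degree is at most $(2+\pi/2)\sqrt{km}+m\le5\sqrt{km}\le t$, and $p(0)=1$. On $[0,k]$, every Chebyshev factor has its argument in $[-1,1]$, and the $i$-th factor vanishes at $z=i$. On $[m,k]$, Lemma 3 gives $F_{n_0}(z/k)\le1/4$. Hence $p(1)=0$, and $|p(j)|\le4^{-m}$ for all integers $2\le j\le k$.

Let $|\operatorname{supp}P|\le k$. For each $y$ and $\lambda$, let $N$ be a sum of independent Bernoulli variables with means $1-e^{-\lambda P(x)W_x(y)}$, one for each $x\in\operatorname{supp}P$. Applying (3) to $Q(y)$ and to each $P(x)W_x(y)$ gives
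$$H(X|Y)=\sum_y\int_0^\infty\mathbb E\big[N-1+\mathbf 1\{N=0\}\big]\frac{d\lambda}{\lambda^2}.$$
Define $\widetilde H(P)$ by replacing $\mathbf 1\{N=0\}$ with $p(N)$. The variable $N$ is stochastically dominated by a Poisson variable of mean $\lambda Q(y)$. Therefore
$$|\widetilde H(P)-H(X|Y)|\le4^{-m}\sum_y\int_0^\infty\Pr(N\ge2)\frac{d\lambda}{\lambda^2}\le4^{-m}\int_0^\infty\frac{1-e^{-z}-ze^{-z}}{z^2}\,dz=4^{-m}.$$

The polynomial $z-1+p(z)$ vanishes at $0$ and $1$, so it is a linear combination of $\binom z2,\dots,\binom zt$. Moreover,
$$\mathbb E\binom Nj=\sum_{|\mathcal T|=j}\ \prod_{x\in\mathcal T}\big(1-e^{-\lambda P(x)W_x(y)}\big).$$
By Lemma 2, $\widetilde H$ is the same for $t$-equivalent channels. Maximizing $H(P)-\widetilde H(P)$ over distributions with at most $k$ atoms is thus a $t$-local rule. Its loss is at most $2\cdot4^{-m}$.

**Lower bound.** Put $\tau=t^2/k\ge1$. We use two published facts about a real polynomial $p$ of degree at most $d\le n$.

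- *Coppersmith–Rivlin* [13]. If $|p|\le1$ on $\{0,\dots,n\}$, then $|p|\le a_0e^{b_0d^2/n}$ on $[0,n]$, for universal constants $a_0,b_0>0$.
- *V. Markov* (see [14]). In the supremum norm on $[0,n]$, we have $\|p^{(r)}\|\le(2d^2/n)^r\|p\|/r!$.

*Step 1: an approximation bound.* Let
$$h(j)=\frac{\log j}{j-1}=\int_0^1\frac{du}{1+u(j-1)}.$$
Let $p$ be a best uniform approximation of $h$ on $\{2,\dots,k\}$ of degree at most $t-2$, and let $\varepsilon$ be its error. Then $|p|\le2$ on this set. Put $r=\min\{t-1,\lceil A\tau\rceil\}$ for a large constant $A$, and note that $r+2\le k$.

The $r$-th forward difference of $h$ at $2$ has absolute value
$$\int_0^1\frac{r!}{u\prod_{i=1}^{r+1}(i+1/u)}\,du\ge\frac{r!}{(r+3)!}\ge(r+3)^{-3},$$
where we restricted the integral to $u\ge1/2$.

The same difference of $p$ is zero if $r=t-1$. Otherwise $r\ge A\tau$. Since $(t-2)^2/(k-2)\le\tau$, the two facts then bound its absolute value by
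$$2a_0e^{b_0\tau}\frac{(2\tau)^r}{r!}\le2a_0\Big(\frac{2e^{1+b_0/A}}{A}\Big)^r\le\frac12(r+3)^{-3},$$
provided $A$ is large enough. The $r$-th difference of $h-p$ is at most $2^r\varepsilon$ in absolute value. Hence $\varepsilon\ge2^{-r-1}(r+3)^{-3}\ge e^{-O(\tau)}$.

*Step 2: two equivalent channels.* By linear programming duality, there are distributions $\pi_0,\pi_1$ on $\{2,\dots,k\}$ with equal moments up to order $t-2$ and $\mathbb E_{\pi_0}h-\mathbb E_{\pi_1}h=2\varepsilon$. For $i\in\{0,1\}$, define $N_i$ by
$$\Pr(N_i=j)=\frac{\pi_i(j)}{6j(j-1)}\quad(2\le j\le k),\qquad\Pr(N_i=0)=\sum_j\frac{\pi_i(j)}{6j},$$
with the remaining mass at $1$. Then $\Pr(N_i=1)\ge5/6$ and $\mathbb EN_i=1$. The factorial moments of $N_0$ and $N_1$ agree up to order $t$. The numbers
$$H_i:=\mathbb E[N_i\log N_i]=\tfrac16\,\mathbb E_{\pi_i}h$$
lie in $[0,1/6]$ and satisfy $H_0-H_1=\varepsilon/3$.

Take two blocks of $k$ inputs, numbered $0$ and $1$. Independently for each $i$, let $\mathcal A_i$ be a uniformly random subset of block $i$ of size $N_i$. Let $\mu$ be $k$ times the law of $\mathcal A=\mathcal A_0\cup\mathcal A_1$, and let $W$ be its set channel.

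For $|\mathcal T|\le t$, the mass $\mu\{\mathcal A\supseteq\mathcal T\}$ depends on the laws of $N_0,N_1$ only through their factorial moments of order at most $t$. By Lemma 4(a), exchanging the roles of the blocks gives a $t$-equivalent channel. Given an input in block $i$, the law of $N_i$ is size-biased. So Lemma 4(c), applied to block $1$, gives $C_k(W)\ge\log k-H_1$.

*Step 3: mixing the blocks does not help.* Suppose that $\mathcal R$ has $\alpha k\le k/2$ symbols in block $1$. We show that $C(W_{\mathcal R})\le\log k-H_0$. By adding symbols of block $0$, we may assume $|\mathcal R|=k$.

Let $E$ be the event $\mathcal A_1\cap\mathcal R\ne\emptyset$. It has probability at most $\alpha$ and is independent of $\mathcal A_0$. Define
$$G(\mathcal A)=\max\{1,N_0\}\,e^{H_0\mathbf 1_E}\,\mathbf 1\{\mathcal A\cap\mathcal R\ne\emptyset\}.$$
Equivalently,
$$G=N_0-N_0\mathbf 1\{\mathcal A\cap\mathcal R=\emptyset\}+\mathbf 1\{N_0=0\}\mathbf 1_E+(e^{H_0}-1)\max\{1,N_0\}\mathbf 1_E.$$
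A uniform symbol of block $0$ misses $\mathcal R$ with probability $\alpha$. Therefore
$$\mathbb EG\le1-\tfrac56\alpha(1-\alpha)+\tfrac16\alpha+\tfrac76(e^{1/6}-1)\alpha\le1,$$
where we used $\alpha\le1/2$ and $\frac76(e^{1/6}-1)<1/4$.

Let $Q$ be the distribution proportional to $G\mu$. For $x\in\mathcal R$,
$$D(W_x\|Q)\le\log k-\mathbb E[\log G\mid x\in\mathcal A].$$
If $x$ is in block $0$, the conditional expectation is at least $\mathbb E[N_0\log N_0]=H_0$. If $x$ is in block $1$, then $E$ occurs, so it is again at least $H_0$. The claim follows from (1).

Finally, every selected set has at most $k/2$ symbols in one of the two blocks. The law of $\mathcal R$ is the same for the two equivalent channels. For one of them, Step 3 therefore applies with probability at least $1/2$. Since the loss is never negative,
$$\Lambda(k,t)\ge\frac{H_0-H_1}{2}=\frac\varepsilon6\ge e^{-O(\tau)}.\qquad∎$$

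### G. Proof of Proposition 2

For $t=2$ we have $F_2(\theta)=1-\theta$. By Lemma 1(c) and $\int_0^1v\,dv/\kappa(v)=\log2$, the objectives of Appendices D and E become
$$\Phi(P)=\text{const}+(L+2)J(P),\qquad\Psi(P)=J(P).$$
The empirical distribution $\widehat P$ of the $k$ samples is supported on $\mathcal R$, and $\mathbb EJ(\widehat P)=(1-1/k)J(P^\circ)$.

Since $J\le\log2$ and $(L+2)/k\le1/2$, we get $\mathbb E\Phi(\widehat P)\ge\max_P\Phi(P)-\frac12\log2$. Apply (6) to $\widehat P$ and to a distribution attaining $C_k(W)$. The expected loss is at most
$$L-\log(1+L)+2+\log5+\tfrac12\log2<L-\log(1+L)+4.$$
Also, $C(W_{\mathcal R})\ge\Psi(\widehat P)$, so (8) gives the multiplicative guarantee.

The converse is (5) with $t=2$, since $1+L\le\log k$ and $\log56+1/3<5$. ∎
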